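\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Guaranteed Cooperation in Populations\\ with Strategic Complements and Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Prisoner's Dilemma with honest types of Lukyanov and Li (2025), cooperation is a strategic complement for trusting players and a strategic substitute for wary ones. The game is in general neither supermodular nor a potential game. This paper determines which patterns of cooperation can be made the unique equilibrium by choosing what the players know about one another. The population is large and randomly matched, losses have a bounded density, and a vanishing share of players may be committed to an action. The implementable outcomes are exactly those that maximize one explicit function of aggregate cooperation under some belief structure, so the best guarantee is the value of an infinite-dimensional linear program. The result extends to all uniformly Lipschitz responses to the expected average action, monotone or not. For a given distribution of trust, if any arrangement of beliefs can guarantee full cooperation, then independent beliefs can. In some populations, messages about a payoff-irrelevant lottery guarantee more cooperation than any equilibrium without messages.
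\end{abstract}

\section{Introduction}

News that others will cooperate does not move everyone in the same direction. Some people are reassured and join in, while others see a chance to take advantage. Anyone who wants to raise cooperation by shaping expectations has to address both groups at once. It is also not enough to make cooperation one equilibrium among several, since the players may settle on another.

\citet{LL} give a simple model in which both reactions arise. A player in a Prisoner's Dilemma may face an honest partner, who always cooperates and whom it is morally costly to cheat. Her \emph{trust} is the probability she assigns to this event. Above a critical level of trust, she cooperates more when she expects more cooperation from others. Below it, she cooperates less. Lukyanov and Li ask how cooperation depends on what the players know about each other's trust. They compare two environments, common and independent beliefs, in a uniform example with a unique equilibrium.

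We take up the general question. Among all the things that the members of a population could know about one another, which patterns of cooperation can be obtained as the \emph{only} equilibrium? We study a large, randomly matched population, so that two partners' information is independent given an aggregate state. A designer may send messages that depend on this state and on the recipient's trust. As in the literature on robustness, a vanishing share of the players may be committed to an action.

The usual way to obtain uniqueness is contagion: committed players convince a few others, who convince a few more. This argument needs everyone to react in the same direction. Here a wave of cooperation makes the wary players defect, which can undo the wave.

Our answer rests on a function of state-contingent aggregate cooperation that we call the \emph{score}. Its maximizers are equilibria, whichever way the players react (Lemma \ref{lem:score}). The main step is a converse. Any maximizer becomes the unique equilibrium once a small share of players is committed and the others receive one extra payoff-irrelevant message (Theorem \ref{thm:unique}). Together these facts characterize the implementable outcomes. They also reduce design against the worst equilibrium to a linear program over distributions of beliefs (Theorem \ref{thm:main}).

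Section \ref{sec:coop} returns to the comparison of environments. Under common beliefs, an equal-area rule determines what can be guaranteed (Proposition \ref{prop:common}). Independent beliefs are the most favorable of all environments for guaranteeing full cooperation (Proposition \ref{prop:best}). The mix of reactions also has an effect that neither has alone. In some populations with no aggregate uncertainty, showing a lottery to the trusting and hiding it from the wary makes cooperation fluctuate in the unique equilibrium and raises its mean (Proposition \ref{prop:diverse}).

The characterization is not tied to these payoffs. It holds for arbitrary uniformly Lipschitz responses to the expected average action (Proposition \ref{prop:general}). It also holds for two players with arbitrarily correlated information, if there are finitely many trust levels and one player's direction of response is known (Proposition \ref{prop:two}).

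\subsection{Literature review}

When the designer may choose the equilibrium, the attainable outcomes are the Bayes correlated equilibria of \citet{BM}. Design against the worst equilibrium is studied by \citet{MPT}. The closest result to ours is that of \citet{MOT}, who characterize full implementation in binary-action supermodular games with dominance states, building on \citet{OT}. \citet{KST} obtain full implementation in nonatomic games with a strictly concave potential. In our setting these two theories correspond to populations with complements only and with substitutes only. \citet{GV} study how information determines rationalizable behavior in general finite games. We know of no earlier characterization of unique equilibrium implementation for populations in which complements and substitutes coexist.

Our perturbations follow \citet{KM}. Finding an equilibrium by maximizing an expected potential is the idea of \citet{Ui}. That an optimization can yield an equilibrium even when some players oppose the rest is familiar from \citet{vSK}. With a single state and increasing responses, the maximizer of our score is the RU-dominant outcome of \citet{Peski}. Proposition \ref{prop:common} is the counterpart of his selection result and of that of \citet{FMP}.

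The extra message in our construction is a noisy rank, as in \citet{Rubinstein} and \citet{MOT}. We rule out unwanted equilibria by shifting them along the ranks. This device comes from \citet{YJNP}, who use it for monotone recursions in coding theory. Exponential weights that turn a shift into a rescaling appear in the study of travelling fronts \citep{FM} and of perfect foresight dynamics in potential games \citep{HS}. We apply these ideas to the aggregate rather than to strategies, and we arrange the committed players so that neither monotonicity nor a potential for the game is needed.

Section \ref{sec:model} sets out the model and Section \ref{sec:char} gives the characterization. Section \ref{sec:coop} applies it, Section \ref{sec:ext} extends it, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

The payoffs are those of \citet{LL}. Two matched players choose to cooperate ($C$) or defect ($D$). An honest player always cooperates. A strategic player's payoffs are as follows.
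\begin{center}
\begin{tabular}{c|ccc}
 & strategic partner, $D$ & strategic partner, $C$ & honest partner\\ \hline
$D$ & $0$ & $b$ & $b-m$\\
$C$ & $-\ell$ & $1$ & $1$
\end{tabular}
\end{center}
Her trust $\pi\in[0,1]$ is her subjective probability that the partner is honest. Her loss $\ell$ is private and is drawn from a distribution $F$ on $[0,\overline\ell]$, independently of everything else. From now on, ``player'' means strategic player.

\begin{assumption}\label{ass}
We have $m>b-1>0$, and $F$ has a density bounded by some $\overline f<\infty$.
\end{assumption}

Let $\hat\pi=(b-1)/m$. A player is \emph{trusting} if $\pi>\hat\pi$ and \emph{wary} otherwise. A player with $\pi=1$ always cooperates and one with $\pi=0$ always defects. We call these two types \emph{committed}.

The distribution of trust in the population is an element $\omega$ of $\Omega=\Delta([0,1])$, and it may be random. A \emph{society} is a prior $\mu\in\Delta(\Omega)$. Spaces of probability measures carry the weak topology. We write $G=\int\omega\dd\mu$ for the overall distribution of trust and assume that it has no atom at $\hat\pi$. The two cases of Lukyanov and Li are two societies with the same $G$. Under \emph{common beliefs}, $\omega$ is a point mass at a level drawn from $G$. Under \emph{diverse beliefs}, $\omega=G$ for sure.

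\begin{definition}
A \emph{belief structure} is a joint distribution of an aggregate state $z$ and an individual signal $s$, both in standard Borel spaces. The state determines $\omega$, which has law $\mu$, and the signal determines $\pi$. Given $z$, the players draw their signals independently, and each observes only $(s,\ell)$.

The structure is \emph{exact} if the law of $\pi$ given $z$ is $\omega$. It is \emph{$\varepsilon$-perturbed} if the expected total variation distance between this law and $\omega$ is at most $\varepsilon$.
\end{definition}

Matching is anonymous, so the solution concept is symmetric Bayesian Nash equilibrium. A \emph{profile} is a measurable function $p(z)\in[0,1]$, the share of players who cooperate in state $z$. Its \emph{outcome} is the law of $(\omega,p)$ on $X=\Omega\times[0,1]$. We write $\|\cdot\|$ for the $L^2$ norm and identify profiles that agree almost surely.

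\section{Equilibrium Characterization}\label{sec:char}

\subsection{Preliminary Observations}

\begin{lemma}\label{lem:response}
A player with trust $\pi$ who expects a strategic partner to cooperate with probability $e$ cooperates with probability
\begin{equation}\label{eq:phi}
\phi_\pi(e)=F\left(b-1+\frac{m(\pi-\hat\pi)}{(1-\pi)(1-e)}\right),
\end{equation}
read as a limit when $e=1$ or $\pi=1$.\footnote{If $\pi=\hat\pi$ and $e=1$, the player is indifferent for every $\ell$, and we take $\phi_{\hat\pi}\equiv F(b-1)$ as a convention. Such players have probability zero in exact structures and in those we construct.} The function $\phi_\pi$ is continuous. It is nondecreasing for trusting players and nonincreasing for wary players. Its integral $W_\pi(e)=\int_0^e\phi_\pi(u)\dd u$ is jointly continuous in $(\pi,e)$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:response}.\end{proof}

A trusting player with a high loss may want to match her partner's action, while a wary player with a low loss may want to mismatch it. Two such players are playing matching pennies. This is why the game is in general neither supermodular nor a potential game.

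A player with signal $s$ expects $e=\E[p\mid s]$. Equilibria therefore correspond to the fixed points of
\[
Tp(z)=\E\big[\phi_\pi(\E[p\mid s])\,\big|\,z\big].
\]
We call $\|Tp-p\|$ the \emph{residual} of $p$.

Our examples use $F$ uniform with $\overline\ell>b-1$. A player who expects the defection rate $q=1-e$ then defects with probability $a-y/q$, truncated to $[0,1]$, where
\begin{equation}\label{eq:unif}
a=1-\frac{b-1}{\overline\ell},\qquad y=\frac{m(\pi-\hat\pi)}{(1-\pi)\overline\ell}.
\end{equation}
Diversity alone does not make the equilibrium unique. Let $b=3$, $m=50$ and $\overline\ell=8$. Suppose that seven eighths of the players have trust $1/16$ and the rest have trust $1/31$, so that $y=0.15$ and $y=-0.05$. Then the cooperation rates $1/2$, $3/4$ and $7/8$ are all equilibria.\footnote{At each of these rates $Tp-p$ changes sign, so the multiplicity survives when $G$ is smoothed to have a positive continuous density. The uniqueness asserted in Proposition 3.5 of \citet{LL} thus needs a further assumption. The condition $\overline\ell\le b-1$, which holds in their parametric example, is enough.}

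\begin{definition}\label{def:impl}
A belief structure is \emph{determinate} if it has an equilibrium to which every sequence of profiles with vanishing residual converges in $L^2$. An outcome is \emph{implementable} if it is a limit of equilibrium outcomes of determinate $\varepsilon_n$-perturbed structures with $\varepsilon_n\to0$.

For a continuous objective $v:X\to\mathbb R$, the \emph{guarantee} of a structure is the infimum of $\liminf_n\E[v(\omega,p_n)]$ over sequences with vanishing residual. The \emph{best guarantee} $V(v)$ is the limit, as $\varepsilon\downarrow0$, of the supremum of the guarantees of all $\varepsilon$-perturbed structures.
\end{definition}

When $z$ takes countably many values, the set of profiles is compact and $T$ is continuous. Determinacy then simply means that the equilibrium is unique, and the guarantee is the value of the worst equilibrium. Using residuals lets us cover uncountable state spaces as well.

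The \emph{score} of a profile is
\begin{equation}\label{eq:score}
\J(p)=\E\big[W_\pi(\E[p\mid s])\big]-\tfrac12\E[p^2].
\end{equation}

\begin{lemma}\label{lem:score}
In any belief structure, if $\J(p_n)\to\sup\J$, then the residual of $p_n$ vanishes. Hence every maximizer of the score is an equilibrium, and the equilibrium of a determinate structure maximizes the score.
\end{lemma}
\begin{proof}See Appendix \ref{pf:score}.\end{proof}

\subsection{Making an equilibrium unique}

A maximizer of the score may coexist with many other equilibria. Our first theorem removes all of them.

\begin{theorem}\label{thm:unique}
Suppose Assumption \ref{ass} holds and $p^*$ maximizes the score in an exact belief structure. For every $\varepsilon>0$, there is a determinate $\varepsilon$-perturbed structure whose equilibrium has the same outcome as $p^*$. It is obtained by committing an expected share of at most $\varepsilon$ of the players and giving each of the others one extra message, independent of $(z,s)$.
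\end{theorem}
\begin{proof}See Appendix \ref{pf:unique}.\end{proof}

The designer adds to the state a rank $r\ge0$ whose density decays slowly and exponentially. Each player sees the rank with noise. Committed players are common at the lowest ranks and rare elsewhere, and in state $z$ a fraction $p^*(z)$ of them cooperate.

Suppose another equilibrium existed. Its score would fall short of the maximum. Move its whole pattern of behavior up the ranks by a small amount $h$, and fill the gap with $p^*$. Higher ranks are less likely, so the shortfall shrinks by an amount of order $h$. But the noise ensures that expectations move only by order $h$, and starting from an equilibrium such a move cannot raise the score to first order. This is a contradiction.

The argument never asks in which direction a player reacts. Substitutes cause difficulty only at the lowest ranks, where the shift creates a term of the wrong sign. We cancel it by phasing out the committed players at a suitable rate.

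\subsection{Implementable outcomes}

We now describe the implementable outcomes without reference to equilibrium. Consider distributions $Q$ of a triple $(x,\pi,\beta)$, where $x=(\omega,p)\in X$ and $\beta\in\Delta(X)$ is a player's belief about $x$. Write $\beta(\delta)=\int\delta\dd\beta$. Call $Q$ \emph{admissible} if:
\begin{enumerate}
\item[(a)] $\omega$ has law $\mu$, and given $x$, trust $\pi$ has law $\omega$;
\item[(b)] given $(\pi,\beta)$, $x$ has law $\beta$;
\item[(c)] for every continuous $\delta:X\to[0,1]$,
\[
\E_Q\big[W_\pi(\beta(\delta))-\tfrac12\delta(x)^2\big]\le\E_Q\big[W_\pi(\beta(p))-\tfrac12p^2\big].
\]
\end{enumerate}
All three conditions are linear in $Q$.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds. For any society and any $\nu\in\Delta(X)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu$ is implementable.
\item[(ii)] $\nu$ is the law of $x$ under some admissible $Q$.
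\item[(iii)] $\nu$ is the outcome of a maximizer of the score in some exact belief structure.
\item[(iv)] For every $\varepsilon>0$, $\nu$ is exactly the equilibrium outcome of a determinate $\varepsilon$-perturbed structure.
\end{enumerate}
These outcomes form a nonempty, compact and convex set. For every continuous $v$,
\begin{equation}\label{eq:LP}
V(v)=\max\big\{\E_Q[v(x)]:Q\text{ is admissible}\big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{pf:main}.\end{proof}

In particular, the designer gains nothing from structures with several equilibria. The next result limits the signals that have to be considered.

\begin{proposition}\label{prop:signals}
In part (iii) of Theorem \ref{thm:main}, the structure can be chosen so that $z=(\omega,p)$, each trusting player learns only her trust and the expected cooperation rate, and each wary player's posterior is concentrated on at most two states.
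\end{proposition}
\begin{proof}See Appendix \ref{pf:signals}.\end{proof}

Trusting players amplify a departure from the intended outcome, so they are told as little as their intended expectation allows. Wary players counteract it, so they are told as much as theirs allows.

\section{Determining the Guaranteed Probability of Cooperation}\label{sec:coop}

For a distribution of trust $G$, let $\phi_G=\int\phi_\pi\dd G$ and
\[
J_G(e)=\int_0^e\big(\phi_G(u)-u\big)\dd u.
\]
This is the score of the constant profile $e$. It equals the signed area between the average response and the diagonal. We write $J_\pi$ when $G$ is a point mass at $\pi$.

\subsection{Common beliefs}

\begin{proposition}\label{prop:common}
Under common beliefs, an outcome with marginal $\mu$ is implementable if and only if $p$ maximizes $J_\pi$ almost surely. In the uniform case \eqref{eq:unif}, full cooperation maximizes $J_\pi$ if and only if $y\ge\zeta a^2$, where
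\[
\zeta=\max_{t\ge1}\frac{2(t-1-\ln t)}{t^2}\approx0.204.
\]
\end{proposition}
\begin{proof}See Appendix \ref{pf:common}.\end{proof}

In the uniform case, the three equilibria found by Lukyanov and Li exist for $0<y<a^2/4$. Full cooperation can be guaranteed only on roughly the top fifth of this interval.

\subsection{Diverse beliefs}

Suppose that $J_G$ has a unique maximizer $e^*$. Split $\int W_\pi\dd G$ into the convex part $W_+$ contributed by trusting players and the concave part $W_-$ contributed by wary players. Define
\[
K(e)=W_+(e)+W_-'(e^*)\,e-\tfrac12e^2.
\]
Up to a constant, this is what $J_G$ would be if the wary players kept behaving as they do at $e^*$.

\begin{proposition}\label{prop:diverse}
Under diverse beliefs, suppose that $J_G$ has a unique maximizer $e^*$. Then the constant rate $e^*$ is implementable. Moreover:
\begin{enumerate}
\item If $e^*$ is the only maximizer of $K$, no other outcome is implementable. This is the case when all players are trusting or all are wary.
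\item If $e^*$ does not maximize $K$, there is an implementable outcome in which the cooperation rate takes two distinct values. If every maximizer of $K$ exceeds $e^*$, its mean exceeds $e^*$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{pf:diverse}.\end{proof}

In part 2, the trusting players observe a lottery and the wary do not. The wary then cannot time their defection to the occasions when the trusting cooperate.

The resulting guarantee can exceed every equilibrium without messages. Take $a=3/4$ in \eqref{eq:unif}. Let five ninths of the players have $y=0.288$ and the rest $y=-0.045$. For $q\ge0.384$, actual minus expected defection equals $-(q-0.35)(q-0.4)/q$. For smaller $q$ only the wary defect, and they do so weakly more as $q$ falls, so the difference stays positive. The only equilibrium is therefore $e^*=0.6$.

With the behavior of the wary held fixed, the difference becomes $-(q-0.4)^2/q$ for $q\ge0.384$ and $23/60-q$ for smaller $q$. This difference equals $-K'(1-q)$, so $K$ is maximized only at $37/60$. By part 2, mean cooperation strictly above $0.6$ can be guaranteed.

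\subsection{The most favorable environment}

Finally, hold the overall distribution of trust fixed and let the society vary.

\begin{proposition}\label{prop:best}
Consider all societies with overall distribution of trust $G$.
\begin{enumerate}
\item The highest best guarantee of mean cooperation among them is the maximum of $\E_Q[p]$ subject to (b), (c) and $\pi\sim G$, where now $x=p$.
\item Full cooperation is implementable in one of these societies if and only if it is implementable under diverse beliefs. This holds if and only if
\begin{equation}\label{eq:full}
\int_e^1\big(1-\phi_G(u)\big)\dd u\le\tfrac12(1-e)^2\qquad\text{for all }e\in[0,1].
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{pf:best}.\end{proof}

Under common beliefs, \eqref{eq:full} must hold for almost every trust level separately. Under diverse beliefs it need only hold on average, so highly trusting players make up for less trusting ones. Lukyanov and Li found in their example that diversity outperforms common beliefs at high trust. For guaranteeing full cooperation, it does at least as well as every alternative.

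\section{Discussion: Extensions and Directions for Future Work}\label{sec:ext}

\subsection{Arbitrary Responses}

\begin{proposition}\label{prop:general}
Let $\pi$ range over any compact metric space of types. Let $\phi_\pi(e)\in[0,1]$ be jointly continuous and Lipschitz in $e$, uniformly in $\pi$, and suppose there are types with $\phi\equiv0$ and $\phi\equiv1$. Then Theorems \ref{thm:unique} and \ref{thm:main} hold with these responses in place of \eqref{eq:phi}.
\end{proposition}
\begin{proof}See Appendix \ref{pf:general}.\end{proof}

This covers any binary-action random-matching game with private values in which payoff shocks smooth the responses in this way. A single type may pool players who react in opposite directions and whom the designer cannot tell apart. Its response may also be hump-shaped, like that of some subjects in \citet{FGF}.

\subsection{Two Players with Arbitrary Information}

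Now consider two distinct players, and drop both symmetry and conditional independence. Their trust levels $(\pi_1,\pi_2)$ have a given law with finite support, and no level equals $\hat\pi$. A \emph{type space} is any joint law of signals $(s_1,s_2)$ in which $s_i$ determines $\pi_i$. It is exact if $(\pi_1,\pi_2)$ has the given law. It is $\varepsilon$-perturbed if this law is within $\varepsilon$ of the given one and each player's trust takes the original levels, except that $\pi_1$ may also be $0$ or $1$. An outcome is a joint law of trust levels and actions.

Suppose that player 2 is always trusting, and leave player 1 unrestricted. A profile is now player 2's probability of cooperation $p(s_2)$, taken in the range of $\phi_{\pi_2}$. The Bayesian Nash equilibria correspond to the fixed points of
\[
Tp=\phi_{\pi_2}(u_p),\qquad u_p=\E\big[\phi_{\pi_1}(\E[p\mid s_1])\,\big|\,s_2\big].
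\]
Determinacy and implementability are defined as before. The score is
\begin{equation}\label{eq:score2}
\J(p)=\E\big[W_{\pi_1}(\E[p\mid s_1])\big]-\E\big[\Gamma_{\pi_2}(p)\big],\qquad
\Gamma_\pi(p)=\max_{u\in[0,1]}\{pu-W_\pi(u)\}.
\end{equation}
If player 2 is always wary, we first relabel player 1's actions. That is, we replace $\phi_{\pi_1}$ by $1-\phi_{\pi_1}$ and $\phi_{\pi_2}(u)$ by $\phi_{\pi_2}(1-u)$, and define $W$ and $\Gamma$ accordingly.

\begin{proposition}\label{prop:two}
In this setting, suppose Assumption \ref{ass} holds and player 2 is either always trusting or always wary. An outcome is implementable if and only if it is the equilibrium outcome of a maximizer of \eqref{eq:score2} in some exact type space.
\end{proposition}
\begin{proof}See Appendix \ref{pf:two}.\end{proof}

We do not settle the case in which information is arbitrarily correlated and \emph{both} players may be of either kind. Neither player then supplies the convex term that our score needs.

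\section{Conclusion}\label{sec:concl}

We have characterized the cooperation that can be guaranteed in a randomly matched population of trusting and wary players, when a vanishing share of them may be committed. The test is whether aggregate cooperation maximizes the score under some belief structure. Independent beliefs are the best environment for securing full cooperation. When that is out of reach, informing the two groups differently can raise the guarantee. The program \eqref{eq:LP} is infinite-dimensional, and we have solved it explicitly only in special cases. Finding further closed forms is a natural next step.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:response}}\label{pf:response}

Cooperation pays $\pi+(1-\pi)[e-(1-e)\ell]$ and defection pays $\pi(b-m)+(1-\pi)eb$. The difference is
\[
m(\pi-\hat\pi)-(1-\pi)(1-e)\big(\ell-(b-1)\big).
\]
Since $F$ is continuous, this gives \eqref{eq:phi}, together with its continuity and monotonicity in $e$. For each $u<1$, $\phi_\pi(u)$ is continuous in $\pi$, so $W_\pi(e)$ is continuous in $\pi$ by dominated convergence. It is also $1$-Lipschitz in $e$, hence jointly continuous. \qed

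\subsection{Proof of Lemma \ref{lem:score}}\label{pf:score}

Let $p$ and $p+g$ be profiles, put $e=\E[p\mid s]$, and define
\[
R_p(g)=\E\Big[W_\pi\big(e+\E[g\mid s]\big)-W_\pi(e)-\phi_\pi(e)\,\E[g\mid s]\Big].
\]
Iterated expectations give $\E[\phi_\pi(e)\E[g\mid s]]=\E[\phi_\pi(e)g]=\E[g\,Tp]$. Therefore
\begin{equation}\label{eq:expand}
\J(p+g)-\J(p)=\E[(Tp-p)g]-\tfrac12\|g\|^2+R_p(g).
\end{equation}
Let $\kappa(\rho)=\E\big[\sup_{|u-u'|\le\rho}|\phi_\pi(u)-\phi_\pi(u')|\big]$. By dominated convergence, $\kappa(\rho)\to0$ as $\rho\to0$. Committed players contribute nothing to $R_p$. If $|\E[g\mid s]|\le\rho$ for all other players, then
\begin{equation}\label{eq:rem}
|R_p(g)|\le\rho\,\kappa(\rho).
\end{equation}

Take $g=\rho(Tp-p)$ with $\rho\in(0,1]$. Then
\[
\sup\J-\J(p)\ge\rho\big(\|Tp-p\|^2-\rho/2-\kappa(\rho)\big).
\]
Along a maximizing sequence, $\limsup_n\|Tp_n-p_n\|^2\le\rho/2+\kappa(\rho)$ for every $\rho$, so the residual vanishes. In a determinate structure the sequence converges to the equilibrium. Since $\J$ is Lipschitz in $L^2$, the equilibrium is a maximizer. \qed

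\subsection{Proof of Theorem \ref{thm:unique}}\label{pf:unique}

If $F(b-1)=1$, every $W_\pi$ is concave and $R_p\le0$. Taking $g=p^*-p$ in \eqref{eq:expand} gives $\|p-p^*\|\le2\|Tp-p\|$, so the given structure is already determinate. Assume from now on that $a=1-F(b-1)>0$.

\medskip\noindent\emph{Step 1: Two bounds in the given structure.}
Write $R=R_{p^*}$ and $L=\overline f(b-1)/a$. We claim that, whenever $p^*+g$ is a profile,
\begin{equation}\label{eq:two}
-\tfrac L2\|g\|^2\le R(g)\le\tfrac12\|g\|^2.
\end{equation}
The upper bound follows from \eqref{eq:expand}, since $p^*$ is a maximizer and $Tp^*=p^*$.

For the lower bound, trusting players contribute a nonnegative amount to $R$ by convexity. For a wary player, $\phi_\pi(1-q)=F(b-1-\theta(q))$, where
\[
\theta(q)=\min\left\{\frac{m(\hat\pi-\pi)}{(1-\pi)q},\,b-1\right\}.
\]
The function $\theta$ is nonincreasing and $q\theta(q)$ is nondecreasing. So for $q_1<q_2$ we have $0\le\theta(q_1)-\theta(q_2)\le(b-1)(q_2-q_1)/q_2$. It follows that, for $e<1$,
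\[
|\phi_\pi(e')-\phi_\pi(e)|\le\overline f(b-1)\frac{|e'-e|}{1-e}.
\]
A wary player defects with probability at least $a$. Hence $q^*=1-p^*$ satisfies $q^*(z)\ge a\Pr(\text{wary}\mid z)$. In particular, $q^*>0$ almost surely on the event that the player is wary. Integrating the last display and applying the conditional Cauchy--Schwarz inequality,
\[
-R(g)\le\frac{\overline f(b-1)}2\,\E\left[\mathbf 1_{\text{wary}}\frac{\E[g\mid s]^2}{\E[q^*\mid s]}\right]
\le\frac{\overline f(b-1)}2\,\E\left[\mathbf 1_{\text{wary}}\frac{g^2}{q^*}\right]\le\frac L2\|g\|^2.
\]

\medskip\noindent\emph{Step 2: The new structure.}
Fix $\gamma>0$ and $\lambda\in[1/2,1)$, and put
\[
M(r)=1+\gamma+L\max\{1-r,0\},\qquad\alpha=\int_0^1\lambda^u\dd u.
\]
The new state is $(z,r)$. The rank $r\ge0$ is independent of $z$ and has density $cM(r)\lambda^r$, where $c$ is a normalizing constant.

Given $(z,r)$, a player draws $s$ as before. Independently, she draws $t$ uniformly from $[r-1,r]$ and tosses a coin that succeeds with probability $1/M(r)$. If the coin succeeds and $t\ge0$, she is \emph{active} and observes $(s,t)$. Otherwise she is committed, with trust $1$ with probability $p^*(z)$ and trust $0$ with the remaining probability.

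On the active event, $(r,t)$ is independent of $(z,s)$ and has density $c\lambda^r$ on $\{0\le t\le r\le t+1\}$. Thus $t$ has density $c\alpha\lambda^t$ on this event. Given $(s,t)$, the difference $r-t$ has density $k(u)=\lambda^u/\alpha$ on $[0,1]$. The probability of being active is
\[
\frac{c\alpha}{|\ln\lambda|}\ge\frac{\alpha}{1+\gamma+L|\ln\lambda|/2}.
\]
Choose $\gamma$ near $0$ and $\lambda$ near $1$ so that this is at least $1-\varepsilon$. The structure is then $\varepsilon$-perturbed. Denote its score, response map and norm by $\widetilde\J$, $\widetilde T$ and $\|\cdot\|_\sim$.

The profile $p^*(z)$ is an equilibrium of the new structure. Indeed, active players hold the same expectations as before, so active and committed players both cooperate at rate $p^*(z)$. Its outcome is unchanged.

\medskip\noindent\emph{Step 3: Every other profile has a lower score.}
Write an arbitrary profile as $p(z,r)=p^*(z)+g_r(z)$. Set $g_r=0$ for $r<0$, and for real $t$ let
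\[
\overline g_t=\int_0^1k(u)\,g_{t+u}\dd u.
\]
Then $p^*+\overline g_t$ is a profile of the given structure, and an active player expects $\E[p^*+\overline g_t\mid s]$. By \eqref{eq:expand} in the new structure, the shortfall $D(p)=\widetilde\J(p^*)-\widetilde\J(p)$ is
\begin{equation}\label{eq:D}
D(p)=\frac c2\int_0^\infty M(r)\lambda^r\|g_r\|^2\dd r-c\alpha\int_0^\infty\lambda^tR(\overline g_t)\dd t.
\end{equation}
Jensen's inequality gives, for every real $t$,
\begin{equation}\label{eq:jensen}
\alpha\lambda^t\|\overline g_t\|^2\le\int_t^{t+1}\lambda^r\|g_r\|^2\dd r.
\end{equation}
By the upper bound in \eqref{eq:two} and by \eqref{eq:jensen}, the term subtracted in \eqref{eq:D} is at most $\frac c2\int_0^\infty\lambda^r\|g_r\|^2\dd r$. Since $M-1\ge\gamma M/(1+\gamma)$,
\begin{equation}\label{eq:gap}
D(p)\ge\frac{\gamma}{2(1+\gamma)}\|p-p^*\|_\sim^2.
\end{equation}

\medskip\noindent\emph{Step 4: A shift reduces the shortfall.}
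For $h\in(0,1)$, let $p^h(z,r)=p^*(z)+g_{r-h}(z)$. A change of variables in \eqref{eq:D} gives
\[
\lambda^{-h}D(p^h)-D(p)=-\frac c2\int_0^\infty\big(M(r)-M(r+h)\big)\lambda^r\|g_r\|^2\dd r-c\alpha\int_{-h}^0\lambda^tR(\overline g_t)\dd t.
\]
By the lower bound in \eqref{eq:two} and by \eqref{eq:jensen},
\[
-c\alpha\int_{-h}^0\lambda^tR(\overline g_t)\dd t
\le\frac{cL}2\int_{-h}^0\int_t^{t+1}\lambda^r\|g_r\|^2\dd r\dd t
=\frac{cL}2\int_0^1\min\{h,1-r\}\lambda^r\|g_r\|^2\dd r.
\]
Now $M(r)-M(r+h)$ equals $L\min\{h,1-r\}$ on $[0,1]$ and vanishes for $r>1$. The two integrals cancel, and
\begin{equation}\label{eq:shift}
D(p^h)\le\lambda^hD(p).
\end{equation}

\medskip\noindent\emph{Step 5: Determinacy.}
Extended by zero, $k$ has total variation $2/\alpha\le4$. Since $|g_r|\le1$,
\[
|\overline g_{t-h}-\overline g_t|\le\int_{\mathbb R}|k(u+h)-k(u)|\dd u\le4h.
\]
So the shift moves each active player's expectation by at most $4h$. Apply \eqref{eq:expand} and \eqref{eq:rem} at $p$ in the new structure, and use $|p^h-p|\le1$:
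\begin{equation}\label{eq:gain}
D(p)-D(p^h)=\widetilde\J(p^h)-\widetilde\J(p)\le\|\widetilde Tp-p\|_\sim+4h\,\kappa(4h).
\end{equation}
Combining \eqref{eq:gap}, \eqref{eq:shift} and \eqref{eq:gain}, for every profile $p$ and every $h\in(0,1)$,
\[
\frac{\gamma}{2(1+\gamma)}\|p-p^*\|_\sim^2\le\frac{\|\widetilde Tp-p\|_\sim+4h\,\kappa(4h)}{1-\lambda^h}.
\]
Take a sequence $p_n$ with vanishing residual. Let $n\to\infty$ and then $h\to0$. Since $(1-\lambda^h)/h\to|\ln\lambda|>0$ and $\kappa(4h)\to0$, we obtain $p_n\to p^*$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The distributions $Q$ live on the compact metric space $X\times[0,1]\times\Delta(X)$. Apart from $\omega\sim\mu$, conditions (a) and (b) say that, for all continuous test functions,
\begin{equation}\label{eq:tests}
\E_Q[f(x)f_1(\pi)]=\E_Q[f(x)\,\omega(f_1)],\qquad
\E_Q[f(x)f_2(\pi,\beta)]=\E_Q[\beta(f)f_2(\pi,\beta)].
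\end{equation}
The integrands in \eqref{eq:tests} and in (c) are continuous. The admissible set is therefore compact and convex.

\medskip\noindent\emph{Claim.} Let $p_n$ be a profile of an $\varepsilon_n$-perturbed structure whose score is within $\varepsilon_n$ of the supremum, where $\varepsilon_n\to0$. Then a subsequence of the outcomes converges to an outcome that satisfies (ii).

\medskip
To see this, let $x_n=(\omega,p_n)$, let $\beta_n$ be the law of $x_n$ given $s$, and let $Q_n$ be the law of $(x_n,\pi,\beta_n)$. Under $Q_n$ we have $\omega\sim\mu$, and the second identity in \eqref{eq:tests} holds. The first holds up to $2\varepsilon_n\sup|f|\sup|f_1|$, because $x_n$ is a function of $z$. Condition (c) holds up to $\varepsilon_n$, because $\delta(x_n)$ is a profile. Any limit point of $Q_n$ is thus admissible, which proves the Claim.

Now (i) implies (ii) by the Claim and Lemma \ref{lem:score}. Given (ii), take $z=x$ and $s=(\pi,\beta)$. This structure is exact by (a). By (b) and (c), the coordinate $p$ scores at least as much as every continuous profile. Continuous profiles are dense among all profiles in $L^2$, so (iii) holds. Theorem \ref{thm:unique} shows that (iii) implies (iv), and (iv) implies (i) by definition. Applying the Claim to a maximizing sequence in any exact structure shows that the set is nonempty.

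By (iv), $V(v)$ is at least the maximum in \eqref{eq:LP}. For the reverse inequality, take $\varepsilon_n$-perturbed structures, with $\varepsilon_n\downarrow0$, whose guarantees tend to $V(v)$. In each of them, a maximizing sequence has vanishing residual. Some term $p_n$ of it therefore has a score within $\varepsilon_n$ of the supremum, while $\E[v(\omega,p_n)]$ is at least the guarantee minus $\varepsilon_n$. The Claim yields an admissible $Q$ with $\E_Q[v]\ge V(v)$. \qed

\subsection{Proof of Proposition \ref{prop:signals}}\label{pf:signals}

Start from the structure $z=x$, $s=(\pi,\beta)$ of the previous proof, and let $e=\beta(p)$. Replace a trusting player's signal by $(\pi,e)$.

Refine a wary player's signal as follows. If the true state has $p=e$, reveal it. Otherwise, draw a second state on the other side of $e$, from the law proportional to $|p-e|\dd\beta$ on that side. Reveal the two states without saying which is true. The two sides have the same normalizing constant, since $\beta(p)=e$. If the revealed rates are $p_-<e<p_+$, the posterior odds of $p_+$ against $p_-$ are therefore $(e-p_-):(p_+-e)$, and the posterior mean is still $e$.

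These changes leave the score of $p$ unchanged. By Jensen's inequality they weakly lower the score of every profile, because information was removed where $W_\pi$ is convex and added where it is concave. So $p$ remains a maximizer. \qed

\subsection{Proof of Proposition \ref{prop:common}}\label{pf:common}

In an exact structure, $\pi$ is determined both by $z$ and by $s$. Condition on $\pi$. If $\pi>\hat\pi$, convexity bounds the conditional score by $\E[J_\pi(p)\mid\pi]$. Otherwise, concavity bounds it by $J_\pi(\E[p\mid\pi])-\frac12\operatorname{Var}(p\mid\pi)$. The profile that selects the largest maximizer of $J_\pi$ scores $\E[\max J_\pi]$. Hence every maximizer of the score has $p\in\arg\max J_\pi$ almost surely. Conversely, any outcome with this property maximizes the score when $x$ is announced publicly. Theorem \ref{thm:main} gives the first statement.

In the uniform case, full cooperation is not a fixed point of $\phi_\pi$ when $y\le0$, so let $y>0$. The difference $J_\pi(1-q)-J_\pi(1)$ is nonpositive for $q\le y/a$. For $q=ty/a\le1$ with $t\ge1$, it equals
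\[
y(t-1-\ln t)-\frac{t^2y^2}{2a^2}.
\]
This is nonpositive for all $t$ if $y\ge\zeta a^2$. If $y<\zeta a^2$, it is positive at the point $t^*$ that attains $\zeta$. That point is feasible: the first-order condition gives $\zeta=(t^*-1)/(t^*)^2$, so $t^*y/a<1$. \qed

\subsection{Proof of Proposition \ref{prop:diverse}}\label{pf:diverse}

With a single state, the score is $J_G$. So $e^*$ is an equilibrium and is implementable.

In any exact structure, $\pi$ is independent of $z$. Apply Jensen's inequality to the trusting players, and bound $W_\pi$ by its tangent at $e^*$ for the wary ones. This gives
\[
\J(p)-J_G(e^*)\le\E[K(p)]-K(e^*).
\]
The constant profile $e^*$ scores $J_G(e^*)$. If $e^*$ is the only maximizer of $K$, it is thus the only maximizer of the score. With no wary players, $K=J_G$. With no trusting players, $K(e)=e^*e-e^2/2$. This proves part 1.

For part 2, let $z$ be uniform on $[0,1]$ and let only the trusting players observe it. With $H(e)=W_+(e)-e^2/2$, the score is
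\[
\J(p)=\E[H(p)]+W_-(\E[p]).
\]
Every law of $p$ on $[0,1]$ is feasible, so the maximum is attained. For a given mean, the largest value of $\E[H(p)]$ is the concave envelope of $H$, which is attained on at most two points. Take a maximizer of this form.

Suppose $K(e')>K(e^*)$. Moving a small probability from $e^*$ to $e'$ raises the score at rate $K(e')-K(e^*)>0$. Since $e^*$ is the best constant, the maximizer is not constant.

Finally, suppose every maximizer of $K$ exceeds $e^*$, and let $\overline e$ be the mean of our maximizer. By the same variation, its values maximize
\[
H(e)+W_-'(\overline e)\,e=K(e)+\big(W_-'(\overline e)-W_-'(e^*)\big)e.
\]
If $\overline e\le e^*$, the last coefficient is nonnegative by concavity. All these values then exceed $e^*$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:best}}\label{pf:best}

Take an admissible $Q$ for any society with overall distribution $G$. Replace $x$ by $p$ and $\beta$ by its marginal on $p$. The result satisfies the constraints in part 1, which define a compact set. Conversely, given a distribution in this set, put $z=p$ and $s=(\pi,\beta)$, and let $\omega$ be the law of $\pi$ given $p$. This defines a society with overall distribution $G$ and an exact structure in which $p$ maximizes the score. Theorem \ref{thm:main} gives part 1.

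Condition \eqref{eq:full} says that $1$ maximizes $J_G$. If $p\equiv1$ is implementable in some society, this follows from (c) with constant $\delta$. Conversely, under \eqref{eq:full} the profile $p\equiv1$ maximizes the score under diverse beliefs with a single state. \qed

\subsection{Proof of Proposition \ref{prop:general}}\label{pf:general}

The proofs of Lemma \ref{lem:score} and Theorem \ref{thm:main} use only compactness of the type space, continuity of each $\phi_\pi$, joint continuity of $W$, and Theorem \ref{thm:unique}. Steps 2--5 of the proof of that theorem use, in addition, only the two committed types and \eqref{eq:two}. The upper bound in \eqref{eq:two} holds as before. The lower bound holds with $L$ equal to the Lipschitz constant, since $|R(g)|\le\frac L2\E\big[\E[g\mid s]^2\big]\le\frac L2\|g\|^2$. \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{pf:two}

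Each of the finitely many responses is Lipschitz, because \eqref{eq:phi} is constant near $e=1$. Let $\Lambda$ be a common Lipschitz constant. Player 2's response $\phi$ is nondecreasing, and $\Gamma$ is convex with slopes in $[0,1]$. For $p=\phi(u')$ and any $u\in[0,1]$,
\begin{equation}\label{eq:breg}
\Gamma(p)-\Gamma(\phi(u))-u\big(p-\phi(u)\big)=\int_u^{u'}\big(\phi(u')-\phi(w)\big)\dd w\ge\frac{(p-\phi(u))^2}{2\Lambda}.
\end{equation}
So $Tp$ maximizes the concave function $\Phi_p(p')=\E[u_p\,p'-\Gamma_{\pi_2}(p')]$ over profiles $p'$, and
\begin{equation}\label{eq:regret}
\frac{\|Tp-p\|^2}{2\Lambda}\le\Phi_p(Tp)-\Phi_p(p)\le\|Tp-p\|.
\end{equation}
With $z=s_2$ and $s=s_1$, identity \eqref{eq:expand} becomes
\begin{equation}\label{eq:expand2}
\J(p+g)-\J(p)=\Phi_p(p+g)-\Phi_p(p)+R_p(g).
\end{equation}
Take $g=\rho(Tp-p)$. By concavity, \eqref{eq:regret} and \eqref{eq:rem}, the right side is at least $\rho\|Tp-p\|^2/(2\Lambda)-\rho\kappa(\rho)$. Lemma \ref{lem:score} follows as before.

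\medskip\noindent\emph{Necessity.} Repeat the Claim of Appendix \ref{pf:main} with $x=(\pi_2,p)$ and $\pi=\pi_1$. Replace (a) by the requirement that $(\pi_1,\pi_2)$ have the given law. In (c), replace the quadratic terms by $\Gamma_{\pi_2}$, and let $\delta(x)$ lie in the range of $\phi_{\pi_2}$. These conditions again pass to the limit. So does the outcome, since given $(x,\pi_1,\beta)$ the players act independently with probabilities $\phi_{\pi_1}(\beta(p))$ and $p$. In the limit, $s_2=x$ and $s_1=(\pi_1,\beta)$ form an exact type space in which $p$ maximizes the score.

\medskip\noindent\emph{Sufficiency.} Let $p^*$ be a maximizer and put $B(g)=\Phi_{p^*}(p^*)-\Phi_{p^*}(p^*+g)$. The function $B$ is convex with $B(0)=0$, and $B(g)\ge\|g\|^2/(2\Lambda)$ by \eqref{eq:breg}. By \eqref{eq:expand2} and the Lipschitz bound,
\[
-\Lambda^2B(g)\le R(g)\le B(g).
\]
Use the construction of Step 2 with $L=\Lambda^2$. Player 2 observes $(s_2,r)$. Player 1 is either active and observes $(s_1,t)$, or is committed, with response $1$ with probability $u_{p^*}(s_2)$ and response $0$ otherwise. Then $p^*$ remains an equilibrium, and its outcome changes by at most $\varepsilon$.

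Formulas \eqref{eq:D} and \eqref{eq:jensen} hold with $B(\cdot)$ in place of $\frac12\|\cdot\|^2$. Steps 3 and 4 then give \eqref{eq:shift}, and \eqref{eq:gap} with its right side divided by $\Lambda$. Inequality \eqref{eq:gain} follows from \eqref{eq:expand2} and the upper bound in \eqref{eq:regret}, because $\Phi_p(p^h)\le\Phi_p(\widetilde Tp)$. Step 5 now shows that the type space is determinate. \qed

\end{document}
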